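\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of the Safety Theorem for Reconstructed
Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Wang, Yan and Yu recently used reconstructed control barrier
functions (CBFs) to keep a multi-agent system safe when some of its agents
cannot be controlled. We give a short, self-contained proof of their
reconstruction and safety theorems for the same control scheme. As in their
work, the drift is globally Lipschitz, the control effects are bounded, the
barrier value is measured, and the initial state is strictly safe. The
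original proof rests on two adaptive Lyapunov analyses. We replace the
first by a growth bound for the largest state or estimate, and the second
by completing one square. The argument needs no graph connectivity, no
Lipschitz condition on the barrier gradient, and no confinement of the
states to a compact set. Safety holds along every closed-loop solution.
Maximal solutions exist for all time provided that the quadratic programming
controller is locally well posed, a condition that is implicit in the
original theorem and cannot be dropped.
\end{abstract}

\section{INTRODUCTION}
Control barrier functions (CBFs) turn a safety requirement $h(x)\ge0$ into
an affine constraint on the input, which a quadratic program (QP) can
enforce \cite{Ames2017}. In a multi-agent system (MAS), this constraint
usually involves several agents, none of which has all the data needed to
impose it.

One remedy is to divide the constraint among the agents
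\cite{Tan2024,Mestres2024}, which relies on each of them doing its share.
Another is to estimate the missing states and tighten the specification by
a guaranteed bound on the estimation error \cite{Zaccherini2026}.

Peng, Wang, Yan and Yu \cite{Peng2026} treat MASs containing
\textit{uncontrollable agents}. Each controllable agent evaluates $h$ on
estimates from an adaptive observer and subtracts a dynamic offset. The
offset obeys a prescribed performance law \cite{Bechlioulis2008}, which
keeps this \textit{reconstructed CBF} below the true one
\cite[Thm.~1]{Peng2026}. Their main theorem states that a local QP for the
reconstructed CBF makes the true safe set forward invariant
\cite[Thm.~2]{Peng2026}. Reconstructed CBFs have since been applied to
disturbance rejection \cite{Peng2026b}.

The only proof of these two theorems that we know is the original one. It
first bounds the observer error by means of a graph-weighted Lyapunov
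function, eigenvalue estimates and a matrix inequality. It then splits the
derivative of the reconstruction error into several parts and dominates
them through a second Lyapunov function, which includes the error of an
adaptively estimated constant.

\textbf{Contributions:} We prove both theorems without either analysis.
\begin{itemize}
\item The observer need not be accurate. It is enough that it does not
escape in finite time, and this holds because consensus terms point inward
at the vector of largest norm.
\item No unknown constant has to be estimated. The transformed
reconstruction error $\varepsilon_i$ satisfies
$\frac{d}{dt}\varepsilon_i^2\le w_i^2-c_i\varepsilon_i^2$, where $w_i$ is
the rate of change of the mismatch in $h$. The adaptive term enters only
through its sign.
\end{itemize}
We keep the model of \cite{Peng2026} and three of its five assumptions:
bounded control effects, a known and measured barrier, and a strictly safe
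start. Connectivity and the Lipschitz condition on $\nabla h$ are dropped.
As in \cite{Peng2026}, a statement on all of $[0,\infty)$ presupposes that
the QP feedback generates local solutions.

The techniques themselves are classical. Following an extreme agent is
standard in consensus theory \cite{Moreau2004,Lin2007}. Keeping an error
inside prescribed bounds without estimating the uncertainty is the
principle of funnel control \cite{Ilchmann2002} and of approximation-free
prescribed performance control \cite{Bechlioulis2014}; see
\cite{Lanza2025} for its relation to CBFs. The completed square is the
nonlinear damping argument \cite{Krstic1995}, which \cite{Peng2026} applies
only to a remainder term. What is new here is the observation that these
devices alone prove the theorems.

Section~\ref{sec:2} fixes the setting, Section~\ref{sec:3} recalls the
scheme and gives the proofs, Section~\ref{sec:4} presents two examples, and
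Section~\ref{sec:5} concludes.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm. Relations involving
inputs or time derivatives are meant almost everywhere (a.e.). An extended
class $\mathcal K$ function is continuous, strictly increasing, and zero at
zero.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\label{sec:2}

\subsection{Graph Theory}
The agents in $\mathcal N=\{1,\dots,N\}$ are controllable and those in
$\mathcal V=\{N+1,\dots,N+V\}$ are not. Throughout, $i$ ranges over
$\mathcal N$ and $l$ over $\mathcal N^+=\mathcal N\cup\mathcal V$. Put
$a_{il}=1$ if $l\ne i$ and agent $i$ receives the state of agent $l$, and
$a_{il}=0$ otherwise. The links within $\mathcal N$ form an undirected
graph $\mathcal G$. Finally, put $b_{il}=a_{il}$ for $l\ne i$ and
$b_{ii}=1$.

\subsection{System Dynamics and Control Barrier Functions}
The agents obey
\begin{equation}
\label{eq:sys}
\dot x_l=f(x_l)+g(x_l)u_l,\qquad l\in\mathcal N^+,
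\end{equation}
with states $x_l\in\mathbb R^n$ and measurable inputs
$u_l\in\mathbb R^m$. Here $f$ is globally Lipschitz with constant $L$, and
$g$ is locally Lipschitz. Let $x$ stack all the $x_l$. A continuously
differentiable function $h$, the coupled CBF, defines the safe set
\begin{equation*}
\mathcal C=\{x: h(x)\ge0\}.
\end{equation*}
A \textit{solution} of a differential equation is a locally absolutely
continuous function on an interval $[0,T)$, $0<T\le\infty$, that stays in
the domain of the equation and satisfies it a.e. It is \textit{maximal} if
it has no proper extension. Uniqueness is never assumed.

\subsection{Problem Statement}
The assumptions of \cite{Peng2026}, in their original order, are the
following.

\begin{assumption}
\label{ass:1}
$\mathcal G$ is connected, and each $l\in\mathcal V$ has $a_{il}=1$ for
some $i\in\mathcal N$.
\end{assumption}
\begin{assumption}
\label{ass:2}
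Along the solutions considered, $\|g(x_l)u_l\|\le D$ for all
$l\in\mathcal N^+$ and some constant $D$.
\end{assumption}
\begin{assumption}
\label{ass:3}
$\nabla h$ is locally Lipschitz.
\end{assumption}
\begin{assumption}
\label{ass:4}
Each controllable agent knows the function $h$ and measures $h(x(t))$.
\end{assumption}
\begin{assumption}
\label{ass:5}
$h(x(0))>0$.
\end{assumption}

The goal is to show that the scheme of \cite{Peng2026} makes $\mathcal C$
forward invariant, in the sense that solutions starting as in
Assumption~\ref{ass:5} remain in $\mathcal C$. The scheme is singular at
its performance bounds, so we must also show that no solution reaches these
bounds or escapes in finite time.

\begin{remark}
Assumptions~\ref{ass:1} and~\ref{ass:3} are listed for comparison and are
not used. Assumption~\ref{ass:4} serves only to make the scheme
implementable.
\end{remark}

Apart from Gronwall's inequality, we need only the local existence theorem
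of Carath\'eodory.

\begin{lemma}[{\cite[Ch.~2, Thm.~1.1]{Coddington1955}}]
\label{lem:1}
If $F(t,z)$ is bounded, measurable in $t$ and continuous in $z$ near
$(t_0,z_0)$, then $\dot z=F(t,z)$, $z(t_0)=z_0$, has a solution on
$[t_0,t_0+\tau)$ for some $\tau>0$.
\end{lemma}

\section{MAIN RESULTS}
\label{sec:3}
Each subsection recalls one component of the scheme of \cite{Peng2026} and
then analyzes it.

\subsection{Distributed Adaptive Observer}
Agent $i$ estimates $x_l$ by
\begin{align}
\label{eq:obs}
\dot{\hat x}_{i,l}&=f(\hat x_{i,l})-\hat\delta_{i,l}\xi_{i,l},\notag\\
\xi_{i,l}&=\sum_{j=1}^N a_{ij}(\hat x_{i,l}-\hat x_{j,l})
 +b_{il}(\hat x_{i,l}-x_l),\notag\\
\dot{\hat\delta}_{i,l}&=2\xi_{i,l}^TP_l\xi_{i,l}-\sigma_l\hat\delta_{i,l},
\end{align}
where $P_l$ is positive definite, $\sigma_l>0$, and the initial values are
arbitrary.

\begin{proposition}
\label{pro:1}
Under Assumption~\ref{ass:2}, every solution of (\ref{eq:sys}),
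(\ref{eq:obs}) on a bounded interval $[0,T)$ is bounded and has a bounded
derivative.
\end{proposition}
\begin{proof}
Since $\dot{\hat\delta}_{i,l}\ge-\sigma_l\hat\delta_{i,l}$, we have
$\hat\delta_{i,l}\ge-K$, where $K=\max_{i,l}|\hat\delta_{i,l}(0)|$. Let
\begin{equation*}
M=\max_{i,l}\big\{\|x_l\|^2,\ \|\hat x_{i,l}\|^2\big\}.
\end{equation*}
This function is locally absolutely continuous. Fix a time at which $M$ and
all the vectors are differentiable, and let $y$ be a vector attaining the
maximum. Then $M-\|y\|^2$ has a minimum at that time, so
$\dot M=2y^T\dot y$.

If $y=x_l$, then $y^T\dot y\le y^Tf(y)+D\|y\|$. If $y=\hat x_{i,l}$, then
$\xi_{i,l}$ is a sum of at most $N$ differences $y-y'$ with
$\|y'\|\le\|y\|$. Hence $0\le y^T\xi_{i,l}\le2NM$, and
$y^T\dot y\le y^Tf(y)+2NKM$. As $\|f(y)\|\le\|f(0)\|+L\|y\|$ and
$2\|y\|\le1+M$, both cases give
\begin{equation*}
\dot M\le\big(\|f(0)\|+D+2L+4NK\big)(1+M).
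\end{equation*}
Thus $M$ is bounded on $[0,T)$, and so is each $\xi_{i,l}$. Each
$\hat\delta_{i,l}$ solves a stable linear equation with bounded forcing and
is therefore bounded. The right-hand sides of (\ref{eq:sys}) and
(\ref{eq:obs}) are then bounded too.
\end{proof}

\subsection{Reconstructed Control Barrier Functions}
Let $\hat\upsilon_i$ be $x$ with $\hat x_{i,l}$ in place of $x_l$ for every
$l\ne i$, and let $\hat{\bar x}_i$ stack all the $\hat x_{i,l}$. Given an
offset $\vartheta_i$, the reconstructed CBF and its error are
\begin{equation*}
\hat h_i=h(\hat\upsilon_i)-\vartheta_i,\qquad e_i=h(x)-\hat h_i.
\end{equation*}
The error is meant to stay between $0$ and
\begin{equation*}
\rho_i(t)=(\rho_0^i-\rho_\infty^i)\exp(-\varrho t)+\rho_\infty^i,
\end{equation*}
where $\varrho>0$ and $0<\rho_\infty^i<\rho_0^i$. For $0<e_i<\rho_i$, put
\begin{align*}
\varepsilon_i&=\frac12\ln\frac{e_i}{\rho_i-e_i},&
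\kappa_i&=\frac{\rho_i}{2e_i(\rho_i-e_i)},\\
s_i&=\|\nabla h(\hat\upsilon_i)\|+\|\dot{\hat{\bar x}}_i\|,&
\chi_i&=\kappa_i\varepsilon_is_i.
\end{align*}
With these abbreviations, the update law \cite[Eq.~(18)]{Peng2026} reads,
term by term,
\begin{align}
\label{eq:rcbf}
\dot\vartheta_i&=-\frac{c_i\varepsilon_i}{2\kappa_i}
 +\frac{e_i\dot\rho_i}{\rho_i}-\frac{\kappa_i\varepsilon_i}{2}
 -\frac{\hat r_i^2s_i\chi_i}{\sqrt{\chi_i^2\hat r_i^2+\eta_i^2}},\notag\\
\dot{\hat r}_i&=\gamma_i|\chi_i|-\varsigma_i\hat r_i.
\end{align}
Here $c_i,\eta_i,\varsigma_i>0$ and $\gamma_i\ge0$. (In \cite{Peng2026},
$\eta_i$ is written $\epsilon_i$, and $\gamma_i>0$.) The law is initialized
so that
\begin{equation}
\label{eq:init}
0<e_i(0)<\rho_0^i,\qquad \hat h_i(0)\ge0.
\end{equation}
Under Assumption~\ref{ass:5}, any $\vartheta_i(0)$ that makes $e_i(0)$
small and positive will do.

Let $z$ collect $x$ and all
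$\hat x_{i,l},\hat\delta_{i,l},\vartheta_i,\hat r_i$. The domain of the
scheme is the open set
\begin{equation*}
\Omega=\{(t,z): 0<e_i<\rho_i(t)\text{ for all }i\in\mathcal N\}.
\end{equation*}
With $\dot{\hat{\bar x}}_i$ substituted from (\ref{eq:obs}), the right-hand
sides of (\ref{eq:obs}) and (\ref{eq:rcbf}) are continuous on $\Omega$ and
do not contain the inputs.

\begin{theorem}
\label{the:1}
Let Assumption~\ref{ass:2} hold, and let $0<e_i(0)<\rho_0^i$ for all $i$.

1) Every solution of (\ref{eq:sys})--(\ref{eq:rcbf}) on a bounded interval
$[0,T)$ extends continuously to $[0,T]$, with $0<e_i(T)<\rho_i(T)$ for all
$i$. Consequently, along any solution of (\ref{eq:sys}), the observer and
the reconstruction exist for as long as $x$ does, and
$0<e_i(t)<\rho_i(t)$ throughout.

2) At any of these times, $\hat h_i\ge0$ for a single $i$ implies
$h(x)>0$.
\end{theorem}
\begin{proof}
1) Put $w_i=\frac{d}{dt}\big[h(x)-h(\hat\upsilon_i)\big]$, so that
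$\dot e_i=w_i+\dot\vartheta_i$. By Proposition~\ref{pro:1} and the
continuity of $\nabla h$, we have $|w_i|\le\bar w_i$ on $[0,T)$ for some
constant $\bar w_i$. Differentiating the definition of $\varepsilon_i$
gives
\begin{equation*}
\dot\varepsilon_i=\frac{\rho_i\dot e_i-e_i\dot\rho_i}{2e_i(\rho_i-e_i)}
=\kappa_i\Big(w_i+\dot\vartheta_i-\frac{e_i\dot\rho_i}{\rho_i}\Big).
\end{equation*}
Insert (\ref{eq:rcbf}) and multiply by $2\varepsilon_i$. The terms in
$\dot\rho_i$ cancel, and the term containing $\hat r_i$ is nonpositive
because $\varepsilon_i\chi_i\ge0$. Therefore
\begin{align}
\label{eq:key}
\frac{d}{dt}\varepsilon_i^2
&\le-c_i\varepsilon_i^2+2\kappa_i\varepsilon_iw_i
 -(\kappa_i\varepsilon_i)^2\notag\\
&\le-c_i\varepsilon_i^2+w_i^2.
\end{align}
It follows that
$|\varepsilon_i|\le E_i:=\max\{|\varepsilon_i(0)|,\bar w_i/\sqrt{c_i}\}$,
that is,
\begin{equation}
\label{eq:margin}
\frac{1}{1+\exp(2E_i)}\le\frac{e_i}{\rho_i}\le\frac{1}{1+\exp(-2E_i)}.
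\end{equation}

By (\ref{eq:margin}) and Proposition~\ref{pro:1}, the functions $\kappa_i$,
$1/\kappa_i$, $s_i$ and $\chi_i$ are bounded. By (\ref{eq:rcbf}), so are
$\hat r_i$, $\dot{\hat r}_i$ and $\dot\vartheta_i$. Hence $z$ is Lipschitz
on $[0,T)$ and has a limit at $T$, where (\ref{eq:margin}) still holds.

Now regard a solution $x$ of (\ref{eq:sys}) as given. By
Lemma~\ref{lem:1}, equations (\ref{eq:obs}), (\ref{eq:rcbf}) have a local
solution. A maximal one cannot end before $x$ does, since it would have a
limit in $\Omega$ and Lemma~\ref{lem:1} would prolong it.

2) We have $h(x)=\hat h_i+e_i>\hat h_i$.
\end{proof}

\subsection{Distributed Safety Controller}
Given a nominal input $u_{i,\mathrm{nom}}$, a symmetric positive definite
matrix $W_i$ and an extended class $\mathcal K$ function $\alpha_i$, agent
$i$ applies
\begin{subequations}
\label{eq:qp}
\begin{align}
&u_i=\mathop{\arg\min}_{\nu\in\mathbb R^m}\ \tfrac12
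(\nu-u_{i,\mathrm{nom}})^TW_i(\nu-u_{i,\mathrm{nom}})\\
&\text{s.t.}\quad\frac{\partial\hat h_i}{\partial x_i}
\big(f(x_i)+g(x_i)\nu\big)
+\sum_{l\ne i}\frac{\partial\hat h_i}{\partial\hat x_{i,l}}
\dot{\hat x}_{i,l}-\dot\vartheta_i\notag\\
&\phantom{\text{s.t.}}\quad\ge-\alpha_i(\hat h_i).\label{eq:con}
\end{align}
\end{subequations}
A \textit{closed-loop solution} is a solution of
(\ref{eq:sys})--(\ref{eq:rcbf}) along which (\ref{eq:qp}) defines $u_i$
a.e.\ for every $i$. In particular, the QPs are feasible a.e.\ along it.

\begin{definition}
\label{def:1}
The controller is \textit{well posed} if the closed loop has a local
solution from its initial point, and from every point of $\Omega$ at which
a closed-loop solution arrives as a limit.
\end{definition}

This local condition says nothing about finite escape or about the boundary
of $\Omega$. It is necessary if solutions are to exist and extend to
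$[0,\infty)$, and \cite{Peng2026} uses it tacitly when applying
(\ref{eq:qp}) on that interval.

\begin{theorem}
\label{the:2}
Let Assumptions~\ref{ass:2}, \ref{ass:4} and~\ref{ass:5} hold, and
initialize the scheme according to (\ref{eq:init}).

1) Every closed-loop solution satisfies $h(x(t))>0$ on its interval
$[0,T)$, and also in the limit $t=T$ if $T<\infty$. Thus $\mathcal C$ is
forward invariant.

2) If the controller is well posed, every maximal closed-loop solution has
$T=\infty$, so $h(x(t))>0$ for all $t\ge0$.
\end{theorem}
\begin{proof}
1) Fix any $i$. By the chain rule, (\ref{eq:con}) says that
$\frac{d}{dt}\hat h_i\ge-\alpha_i(\hat h_i)$. Suppose that
$\hat h_i(t_1)<0$. Since $\hat h_i(0)\ge0$, the function $\hat h_i$ has a
last zero $t_0$ before $t_1$. On $(t_0,t_1)$ it is negative, so its
derivative is positive. This gives $\hat h_i(t_1)\ge0$, a contradiction.
Hence $\hat h_i\ge0$ on $[0,T)$, and by continuity at a finite $T$.
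Theorem~\ref{the:1} now yields $h(x)>0$.

2) If $T<\infty$, the solution has a limit in $\Omega$ by
Theorem~\ref{the:1}. A local solution from that point prolongs it.
\end{proof}

\begin{remark}
\label{re:wp}
Well-posedness has a simple sufficient condition. Write (\ref{eq:con}) as
$A_i\nu\ge\beta_i$, where
$A_i=\frac{\partial\hat h_i}{\partial x_i}g(x_i)$ and $\beta_i$ are
continuous on $\Omega$. Where $A_i\ne0$, the minimizer is
\begin{equation*}
u_i=u_{i,\mathrm{nom}}
+\frac{\max\{0,\beta_i-A_iu_{i,\mathrm{nom}}\}}{A_iW_i^{-1}A_i^T}
W_i^{-1}A_i^T.
\end{equation*}
Suppose that the nominal inputs are continuous in $(t,z)$, and that the
uncontrollable inputs are measurable, locally bounded functions of $t$. By
Lemma~\ref{lem:1}, the controller is then well posed if no $A_i$ vanishes
at the points named in Definition~\ref{def:1}.
\end{remark}

\begin{remark}
Theorems~\ref{the:1} and~\ref{the:2} contain Theorems~1 and~2 of
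\cite{Peng2026}. The proof of Theorem~\ref{the:2}.1) uses (\ref{eq:con})
for one agent only. The estimate (\ref{eq:key}) also treats each agent
separately, so different agents may reconstruct different barriers. Taking
$\gamma_i=0$ and $\hat r_i(0)=0$ removes $\hat r_i$ from the scheme
altogether. The ultimate bound on the observer error in
\cite[Prop.~1]{Peng2026} is a separate statement, which we neither use nor
reprove. It does rely on Assumption~\ref{ass:1}.
\end{remark}

\section{EXAMPLES}
\label{sec:4}
Both examples have $n=m=N=V=1$, $f=0$, $g=1$ and $u_{1,\mathrm{nom}}=0$.

\textit{Safety with a diverging observer.} Let $h=x_1-x_2$, $h(x(0))>0$ and
$|u_2|\le1$. Take $a_{12}=0$, so that Assumption~\ref{ass:1} fails. Then
$\hat x_{1,2}$ is constant and $w_1=-u_2$. Choose $c_1=1$,
$\gamma_1=\hat r_1(0)=0$, $\rho_0^1=h(x(0))$ and $e_1(0)=\rho_0^1/2$.

The derivations of (\ref{eq:key}) and of $\hat h_1\ge0$ do not use
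Assumption~\ref{ass:2}, so we may use them to verify it. Since
$\varepsilon_1(0)=0$, (\ref{eq:key}) gives $|\varepsilon_1|\le1$. Moreover,
$\kappa_1=2\cosh^2(\varepsilon_1)/\rho_1$ and
$u_1=\max\{0,\dot\vartheta_1-\alpha_1(\hat h_1)\}$. Hence (\ref{eq:rcbf})
yields
\begin{equation*}
0\le u_1\le\frac{\rho_0^1}{4}+\frac{\cosh^2(1)}{\rho_\infty^1},
\end{equation*}
and Assumption~\ref{ass:2} holds. As $A_1=1$, the controller is well posed
by Remark~\ref{re:wp}. Theorem~\ref{the:2} and (\ref{eq:margin}) give
\begin{equation*}
x_1(t)-x_2(t)\ge e_1(t)\ge\frac{\rho_\infty^1}{1+\exp(2)},\qquad t\ge0.
\end{equation*}
For $u_2\equiv1$, this margin is maintained although both states and the
error $\hat x_{1,2}-x_2$ are unbounded.

\textit{Well-posedness cannot be dropped.} Let $a_{12}=1$, $h=x_2$,
$x_2(0)=1$ and $u_2\equiv-1$. The constraint (\ref{eq:con}) does not
contain $\nu$, so $u_1=0$ whenever the QP is feasible. All five assumptions
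hold, yet $h(x(t))=1-t$, so no controller can be safe for all time. By
Theorem~\ref{the:2}.1), every closed-loop solution ends before $t=1$.

\section{CONCLUSION}
\label{sec:5}
The reconstruction and safety theorems of \cite{Peng2026} follow from a
finite-time growth bound for the observer and the scalar inequality
(\ref{eq:key}). With a globally Lipschitz drift, bounded control effects, a
measured barrier value and a strictly safe start, every closed-loop
solution is safe. If the QP controller is well posed, every maximal
solution is also global. Connectivity, a Lipschitz barrier gradient and the
adaptation of $\hat r_i$ are not needed for these conclusions.

\begin{thebibliography}{99}

\bibitem{Ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

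\bibitem{Tan2024}
X.~Tan, C.~Liu, K.~H. Johansson, and D.~V. Dimarogonas, ``A continuous-time
violation-free multi-agent optimization algorithm and its applications to
safe distributed control,'' arXiv:2404.07571, 2024.

\bibitem{Mestres2024}
P.~Mestres, C.~Nieto-Granda, and J.~Cort\'es, ``Distributed safe navigation
of multi-agent systems using control barrier function-based optimal
controllers,'' arXiv:2402.06195, 2024.

\bibitem{Zaccherini2026}
T.~Zaccherini, S.~Liu, and D.~V. Dimarogonas, ``Control of multi-agent
systems under STL specifications based on prescribed performance
observers,'' arXiv:2604.22315, 2026.

\bibitem{Peng2026}
Y.~Peng, W.~Wang, J.~Yan, and M.~Yu, ``Distributed safety critical control
among uncontrollable agents using reconstructed control barrier
functions,'' arXiv:2603.10836, 2026.

\bibitem{Bechlioulis2008}
C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of
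feedback linearizable MIMO nonlinear systems with prescribed performance,''
\emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp.~2090--2099, 2008.

\bibitem{Peng2026b}
Y.~Peng, J.~Yan, K.~Ze, W.~Wang, and Y.~Pan, ``Disturbance rejection
control under nested signal temporal logic specifications: A recursive
design approach,'' arXiv:2605.21708, 2026.

\bibitem{Moreau2004}
L.~Moreau, ``Stability of continuous-time distributed consensus
algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{Lin2007}
Z.~Lin, B.~Francis, and M.~Maggiore, ``State agreement for continuous-time
coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~46, no.~1,
pp.~288--307, 2007.

\bibitem{Ilchmann2002}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed
transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7,
pp.~471--493, 2002.

\bibitem{Bechlioulis2014}
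C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global
approximation-free control scheme with prescribed performance for unknown
pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4,
pp.~1217--1226, 2014.

\bibitem{Lanza2025}
L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, and K.~Worthmann, ``A
model-free approach to control barrier functions using funnel control,''
arXiv:2505.17887, 2025.

\bibitem{Krstic1995}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and
Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{Coddington1955}
E.~A. Coddington and N.~Levinson, \emph{Theory of Ordinary Differential
Equations}. New York: McGraw-Hill, 1955.

\end{thebibliography}
\end{document}
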